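# Generalization criteria with optimal bias for misspecified active learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active learner often has to assess its performance with the labels it was trained on. Bach (2006) proposed an Akaike-type criterion for this task. For sequential sampling, he stated a bias of order $n^{-2}\log n$, assuming a well-specified generalized linear model, importance weights, and a sampling rule that is smooth in the current estimate. In this paper, we remove all three restrictions and the logarithm. We construct a criterion with bias $O(\sqrt{\min(K,n)}/n^2)$, where $K$ is the dimension of a space containing the last weighted sampling density ($K=1$ for importance weights). We prove that no criterion computed from the record of the experiment has a better worst-case rate. We also determine the worst-case bias of the original criterion: it has order $n^{-3/2}$ with importance weights and $n^{-1/2}$ with general weights.

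## 1 Introduction

In active learning, each observation influences both the fitted model and the choice of later training points. Classical estimates of generalization performance account only for the first effect. This is the case for the criteria of Akaike and Takeuchi [1, 2], their higher-order refinements [3], and their counterparts under covariate shift [4, 5].

Bach [6] introduced a criterion $\widehat G$ for active learning with generalized linear models. His Proposition 2 states a bias $O(n^{-2})$ for independent points. His Proposition 4 states a bias $O(n^{-2}\log n)$ when the sampling distribution depends smoothly on the current estimate, the weights are importance weights, and the model is well specified. For dependent points, he leaves open misspecification, other weights, and rules that depend on empirical moments.

Later work provides unbiased risk estimates for a *fixed* model [7, 8, 9]; the overfitting bias is explicitly left uncorrected in [8]. For models fitted to adaptive data, there are risk bounds [10], central limit theorems under misspecification [11, 12], and oracle inequalities for penalized likelihoods [13]. Closest to our construction, Pardeshi, Wilder and Singh [14] estimate without bias the loss of an online learner, using one point on which it has not yet been trained. To our knowledge, a bias $O(n^{-2})$ for a misspecified model trained on all $n$ adaptively chosen points has not been obtained, and neither has a lower bound.

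We settle the three open cases and determine the smallest achievable bias. All entries of the following table allow misspecification.

| Weights | Sampling rule | Bias of $\widehat G$ | Bias of the new criterion |
|---|---|---|---|
| importance | smooth in the estimate or in moments | $O(n^{-2})$ | $O(n^{-2})$ |
| importance | arbitrary | $O(n^{-3/2})$, sharp | $O(n^{-2})$ |
| unit | smooth in the estimate | can have order $n^{-1}$ | $O(n^{-2})$ |
| arbitrary | arbitrary | $O(n^{-1/2})$, sharp | $O(\sqrt{\min(K,n)}\,n^{-2})$, optimal |

Sections 2 and 3 describe the models and sampling schemes, and Section 4 contains the main results. Section 5 discusses computation, and Section 6 computes the bias of $\widehat G$ in three examples. Proofs are in the appendix.

## 2 Generalized linear models

We consider an exponential family with sufficient statistics $T(y)\in\mathbb R^k$ and log-partition function $\psi$, together with features $\varphi(x)\in\mathbb R^d$, for example $\varphi(x)=x$. The negative log-likelihood of $\theta\in\Theta\subset\mathbb R^{d\times k}$ is

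$$\ell(y,x,\theta)=\psi(\theta^\top\varphi(x))-T(y)^\top\theta^\top\varphi(x).$$

From now on we treat $\theta$ as a vector. The test distribution is $p_0(x)p_0(y|x)$. The generalization performance is $L(\theta)=E_{p_0}\ell(y,x,\theta)$, with minimizer $\theta_*$ over $\Theta$.

**Regularity** We do not require $p_0(y|x)$ to belong to the model. We assume the following.

**(A1)** The set $\Theta$ is compact and convex with non-empty interior. The features are bounded, and $\theta^\top\varphi(x)$ stays in a compact subset of the interior of the domain of $\psi$. For every $p$, $\sup_xE[|T(y)|^p\mid x]<\infty$. The Hessian $\nabla^2L$ is positive definite on $\Theta$.

In particular, $\ell$ is convex in $\theta$, and each of its derivatives in $\theta$ is bounded by a constant times $1+|T(y)|$.

## 3 Active learning set-up

Let $\mathcal F_{i-1}$ be the information available before the $i$-th query. A *strategy* chooses a sampling density $q_i(\cdot)$, equivalent to $p_0(\cdot)$, and a weight function $w_i(\cdot)$, in any $\mathcal F_{i-1}$-measurable way. Given $\mathcal F_{i-1}$, the pair $(x_i,y_i)$ has distribution $q_i(x)p_0(y|x)$. We define the importance weight and the *tilt* by

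$$u_i(x)=\frac{p_0(x)}{q_i(x)},\qquad r_i(x)=\frac{w_i(x)q_i(x)}{p_0(x)}.$$

We abbreviate $u_i=u_i(x_i)$, $w_i=w_i(x_i)$ and $\ell_i(\theta)=\ell(y_i,x_i,\theta)$. For a fixed $\lambda>0$ and $t\ge0$, the estimator $\hat\theta_t$ minimizes over $\Theta$

$$F_t(\theta)=\sum_{i=1}^tw_i\ell_i(\theta)+\frac\lambda2|\theta|^2 .$$

Given $\mathcal F_{i-1}$, the mean of $u_i\ell_i(\theta)$ is $L(\theta)$, and the mean of $w_i\ell_i(\theta)$ is $L_i(\theta)=\int r_i(x)\ell(y,x,\theta)\,dp_0(x,y)$. We let $\theta_t$ denote the minimizer of $\sum_{i\le t}L_i$ over $\Theta$. It is random and need not converge. We assume that there is a constant $b$ such that, almost surely:

**(A2)** $u_i(x)\le b$ and $1/b\le r_i(x)\le b$ for all $i$ and $x$.

**(A3)** For all $t\geq1$, $\theta_t$ is at distance at least $1/b$ from the boundary of $\Theta$.

Assumption (A2) follows from the condition on the weights in [6, Proposition 4]. For importance weights, $r_i\equiv1$, and (A3) only says that $\theta_*$ is interior.

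For logistic, softmax or least-squares regression with coercive $L$, (A3) holds for all strategies satisfying (A2) once $\Theta$ is a large ball. Indeed, these losses can be taken non-negative, and then $L(\theta_t)\le b^2L(0)$.

**Notation** We write $\|X\|_p=(E|X|^p)^{1/p}$, and $X=O_*(a_n)$ if $\|X\|_p\le C_pa_n$ for every finite $p$. By Hölder's inequality, such bounds can be multiplied, and they pass to expectations. Unless stated otherwise, constants depend only on the model, $\lambda$ and the bounds in (A1)–(A3). In particular, they are uniform over strategies.

## 4 Asymptotic expansions

Throughout this section, we assume (A1)–(A3) and $n\ge2$. Let $g_i=\nabla\ell_i(\hat\theta_n)$, $h_i=\nabla^2\ell_i(\hat\theta_n)$ and $\hat J=\frac1n\nabla^2F_n(\hat\theta_n)$. The criterion of [6] is

$$\widehat G=\frac1n\sum_{i=1}^nu_i\ell_i(\hat\theta_n)+\frac1{n^2}\sum_{i=1}^nu_iw_i\,g_i^\top\hat J^{-1}g_i. \tag{1}$$

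We keep the regularization term in $\hat J$ so that the inverse always exists. The *bias* of a criterion $G$ is $\operatorname{bias}(G)=EG-EL(\hat\theta_n)$.

### 4.1 Stability of the estimator

We begin with standard facts, in a form that is uniform over strategies. Let $H=\nabla^2F_{n-1}(\hat\theta_{n-1})$ and $\gamma_i=\nabla\ell_i(\hat\theta_{n-1})$.

**Proposition 1** *We have $\hat\theta_t-\theta_t=O_*(t^{-1/2})$, $\hat\theta_t-\hat\theta_{t-1}=O_*(t^{-1})$, $H^{-1}=O_*(n^{-1})$, $\hat J^{-1}=O_*(1)$, and*

$$\hat\theta_n-\hat\theta_{n-1}=-w_nH^{-1}\gamma_n+O_*(n^{-2}). \tag{2}$$

*Moreover, $\widehat G-L(\hat\theta_n)=O_*(n^{-1/2})$. If $\hat\theta^{-i}$ minimizes $F_n-w_i\ell_i$ over $\Theta$, then $\frac1n\sum_iu_i\ell_i(\hat\theta^{-i})=\widehat G+O_*(n^{-2})$.*

The last statement is a version of Stone's equivalence [15]. It shows that our results on the bias of $\widehat G$ also apply to importance-weighted leave-one-out cross-validation [5].

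### 4.2 Expected generalization performance

Our criterion has two parts. The first writes $L(\hat\theta_{n-1})$ as a sum of increments, and validates each increment on all later points:

$$V=\frac1n\sum_{i=1}^nu_i\ell_i(\hat\theta_0)+\sum_{t=1}^{n-1}\frac1{n-t}\sum_{i=t+1}^nu_i\big(\ell_i(\hat\theta_t)-\ell_i(\hat\theta_{t-1})\big). \tag{3}$$

It satisfies $EV=EL(\hat\theta_{n-1})$ exactly. Unbiased estimation through differences of successive models is the principle of [14]. Our variant uses suffix averages, as in the last-iterate analysis of [16], in order to obtain part (c) below.

No point is left to validate the last increment. By Eq. (2), its conditional mean is close to $-a^\top H^{-1}m$, where $a=\nabla L(\hat\theta_{n-1})$ and $m=\nabla L_n(\hat\theta_{n-1})$. For general weights this has order $1/n$, like the penalty in Eq. (1), so it cannot be neglected. We set

$$\hat a=\frac1{n-1}\sum_{i<n}u_i\gamma_i,\qquad \hat m=\frac1{n-1}\sum_{i<n}u_i\,r_n(x_i)\,\gamma_i,$$

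$$R=\hat a^\top H^{-1}\hat m-w_n\,\hat a^\top H^{-1}\gamma_n-u_n\,\gamma_n^\top H^{-1}\hat m. \tag{4}$$

The last point is used twice: $u_n\gamma_n$ is conditionally unbiased for $a$, and $w_n\gamma_n$ for $m$. As in doubly robust estimation [17], the remaining bias is a product of two errors. Our main result concerns

$$\widetilde G=V+R.$$

**Proposition 2** *For every strategy, whether or not the model is well specified, the following hold.*

*(a) If the last tilt $r_n$ belongs to a fixed linear space of bounded functions of dimension $K\le\infty$, then*

$$|\operatorname{bias}(\widetilde G)|\le C\,\frac{\sqrt{\min(K,n)}}{n^2}, \tag{5}$$

*where $C$ does not depend on the space or on $K$.*

*The bias is also $O(n^{-2})$ if $r_n$ belongs to a fixed family $r(\cdot|\vartheta)$, where $\vartheta$ ranges over a finite-dimensional convex body, and $r$ and each of its derivatives in $\vartheta$ are bounded. The constant then depends on the family.*

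*(b) $\widetilde G-L(\hat\theta_n)=O_*(n^{-1/2})$.*

*(c) For a fixed strategy under which $\hat\theta_n$ converges in probability to a constant, $E(\widetilde G-\widehat G)^2=o(1/n)$.*

The condition in (a) restricts only the range of the last tilt. Its dependence on the past is arbitrary, and the space need not be known. Both settings of [6] have $K=1$: the tilt is deterministic for independent sampling, and equal to one for importance weights. Part (c) shows that, for convergent strategies, reducing the bias costs no variance at leading order.

### 4.3 Lower bound

We call *criterion* any measurable function of the record $(x_i,y_i,q_i(\cdot),w_i(\cdot))_{i\le n}$. It may depend on the model, on $\lambda$, on $p_0(x)$ and on the space containing $r_n$.

We use the *location model*, in which $x$ is uniform on $[0,1]$, $y\in\{-1,1\}$, $\ell=\theta^2/2-\theta y$ and $\Theta=[-2,2]$. This is least-squares regression on a constant feature. It satisfies (A1) and (A3) uniformly in $p_0(y|x)$.

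**Proposition 3** *Let $n,K\ge2$. In the location model, there is a space of dimension at most $K$ such that every criterion $G$ satisfies*

$$\sup|\operatorname{bias}(G)|\ge\frac{\sqrt{\min(K-1,n)}}{2048\,n(n+\lambda)}.$$

*The supremum is over all $p_0(y|x)$ and all unit-weight strategies that satisfy (A2) with $b=2$ and have their tilts in this space. A non-integrable criterion is considered to have infinite bias.*

Thus Eq. (5) is optimal in both $n$ and $K$, even among criteria with arbitrarily large variance. For unrestricted tilts, the optimal rate is $n^{-3/2}$.

### 4.4 Importance weights

When $w_i(\cdot)=u_i(\cdot)$, the criterion $\widehat G$ can be repaired using only the final fit. Let

$$\hat v_i=u_i\hat J^{-1}g_i,\qquad \hat B_i=u_ih_i-\hat J,\qquad \hat\Gamma=\frac1n\sum_iu_i\nabla^3\ell_i(\hat\theta_n).$$

With square brackets denoting the evaluation of multilinear forms, we define

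$$G^\sharp=\widehat G+\frac1{2n^2}\sum_{i=1}^{n-1}\Big(\hat B_{i+1}[\hat v_i,\hat v_i]+2\hat B_i[\hat v_i,\hat v_{i+1}]-\hat\Gamma[\hat v_i,\hat v_i,\hat v_{i+1}]\Big). \tag{6}$$

We measure the randomness of the design by

$$\rho_n^2=\int\operatorname{var}\Big(\frac1n\sum_{i=1}^nu_i(x)\Big)\,dp_0(x)\le b^2.$$

**Proposition 4** *For every strategy with importance weights, whether or not the model is well specified:*

*(a) $|\operatorname{bias}(\widehat G)|\le C(n^{-2}+\rho_nn^{-3/2})$.*

*(b) $\operatorname{bias}(G^\sharp)=O(n^{-2})$ and $G^\sharp-\widehat G=O_*(n^{-3/2})$.*

Suppose that $u_i(\cdot)=u(\cdot|s_{i-1})$, where $s\mapsto u(\cdot|s)$ is Lipschitz into $L^2(p_0)$ and $\|s_i-s_*\|_2=O((i+1)^{-1/2})$ for a constant $s_*$. The triangle inequality gives $\rho_n=O(n^{-1/2})$, so $\widehat G$ itself has bias $O(n^{-2})$.

By Proposition 1 and Eq. (7) below, $s_i$ may contain $\hat\theta_i$ and importance-weighted averages of derivatives of the loss at $\hat\theta_i$. This extends [6, Proposition 4] to misspecified models and to empirical moments, and removes its logarithm.

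## 5 Algorithms

**Computation** The criterion $\widetilde G$ uses the estimates $\hat\theta_0,\dots,\hat\theta_{n-1}$, which a sequential learner usually computes anyway. It needs $O(n^2)$ evaluations of the loss and one factorization of $H$. The criterion $G^\sharp$ needs one fit and $O(n)$ evaluations of derivatives. With importance weights it is the natural choice for model selection, since it differs from $\widehat G$ by much less than the penalty.

**Mixtures of candidate distributions** The algorithms of [6, Section 5] draw each point from a mixture of $K$ fixed candidates, with unit or importance weights. The proportions solve a convex program and may be discontinuous in the data. The tilt nevertheless lies in a fixed space of dimension at most $K+1$. Proposition 2 therefore applies whenever the ratios of the candidates to $p_0$ are bounded above and below. It does not cover the steps of those algorithms that retune $\lambda$ and past weights after labels have been seen.

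## 6 Examples

We now show that the corrections are needed. We work in the location model, with $\chi=1$ on $[0,1/2)$ and $\chi=-1$ elsewhere, and we take $n$ even. All three strategies below satisfy (A2) with $b=2$ and have $K\le2$, so $\widetilde G$ has bias $O(n^{-2})$ in each case.

**Proposition 5** *(a) Let $y$ be a fair sign independent of $x$, and use importance weights. Draw $n/2$ points from $1+\chi/2$. Draw the others from the same density if $\sum_{i\le n/2}(u_i-1)>0$, and from $p_0$ otherwise. Then*

$$\operatorname{bias}(\widehat G)\sim\frac{n^{-3/2}}{24\sqrt{3\pi}}.$$

*(b) Let $y=\chi(x)$, use unit weights, and take $q_i=1+\hat\theta_{i-1}\chi/4$. Then $\operatorname{bias}(\widehat G)\sim-1/(3n)$.*

*(c) Let $y=\chi(x)$ and use unit weights. Draw $n/2$ points from $p_0$ and the others from $1+s\chi/2$, where $s\in\{-1,1\}$ is the sign of $\hat\theta_{n/2}$, with $s=1$ at zero. Then $\operatorname{bias}(\widehat G)\sim-1/(4\sqrt{\pi n})$.*

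In (a) the conditional mean is correctly specified, so adaptivity alone destroys the rate $n^{-2}$. In (b) the rule is smooth and $\hat\theta_n$ is consistent, yet the bias has the same order as the penalty. The extension of [6, Proposition 4] to other weights is thus false for $\widehat G$. In (c) the bias is as large as Proposition 1 allows.

## 7 Conclusion

We have determined the smallest worst-case bias with which the performance of an actively trained generalized linear model can be estimated from its training record, and we have given a criterion that attains it.

Our analysis assumes a fixed dimension and bounded weights. We do not treat weights with only a second moment, which [6] allows for independent sampling. The lower bound also leaves open what can be gained by a criterion that evaluates the strategy on histories that did not occur.

## A Proof of Proposition 1

We write $\xi_i(\theta)=u_i\ell_i(\theta)-L(\theta)$ and $M=\frac1n\sum_{i\le n}\xi_i$. An event is *negligible* if its probability decays faster than every power of the sample size. If a variable is $O_*$ of some power of the sample size, its values on a negligible event do not affect any $O_*$ bound.

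**Uniform bounds** We use two classical inequalities.

- For martingale differences $\zeta_i$ in a Euclidean space and $p\ge2$, $\|\sum_i\zeta_i\|_p^2\le(p-1)^2\sum_i\|\zeta_i\|_p^2$ [18].
- For a convex body $S\subset\mathbb R^D$ and a smooth $f$, $\sup_S|f|\le C_S\sum_{|\alpha|\le D}\int_S|\partial^\alpha f|$ [19, Theorem 4.12]. Taking inner products with unit vectors extends this to vector-valued $f$ with the same constant.

Applying the second inequality, then Minkowski's inequality, then the first, we obtain the following lemma.

**Lemma 1** *Let $f_1,\dots,f_t$ be smooth random functions from $S$ to a Euclidean space, and let $p\geq2$. Suppose that, for all $s\in S$ and $|\alpha|\le D$, the $\partial^\alpha f_i(s)$ are martingale differences with $L^p$-norm at most $\sigma$. Then $\|\sup_S|\frac1t\sum_if_i|\|_p\le C\sigma t^{-1/2}$, where $C$ depends only on $S$ and $p$.*

By (A1) and (A2), we may differentiate under conditional expectations. Hence, for every $j\ge0$,

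$$\sup_\Theta\Big|\frac1t\sum_{i\le t}\nabla^j\xi_i\Big|+\sup_\Theta\Big|\frac1t\sum_{i\le t}\nabla^j(w_i\ell_i-L_i)\Big|=O_*(t^{-1/2}). \tag{7}$$

**Strong convexity** We have $\nabla^2L_i\succeq\nabla^2L/b$. By Eq. (7), there is $c>0$ such that $F_t$ is $ct$-strongly convex on $\Theta$ outside a negligible event. It is always $\lambda$-strongly convex. This gives the bounds on $H^{-1}$ and $\hat J^{-1}$.

Suppose that $F_t$ is $ct$-strongly convex and that $\theta'$ minimizes $F_t-Q$ over $\Theta$, for a smooth $Q$. Adding the first-order optimality conditions at $\hat\theta_t$ and $\theta'$ gives

$$ct\,|\hat\theta_t-\theta'|\le|\nabla Q(\theta')|.$$

We take in turn $Q=F_t-\sum_{i\le t}L_i$, $Q=w_t\ell_t$, and $Q=w_i\ell_i$ with $t=n$. This yields $\hat\theta_t-\theta_t=O_*(t^{-1/2})$, $\hat\theta_t-\hat\theta_{t-1}=O_*(t^{-1})$, and $\hat\theta^{-i}-\hat\theta_n=O_*(n^{-1})$ uniformly in $i$.

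**Expansions** By (A3) and Markov's inequality, $\hat\theta_{n-1}$, $\hat\theta_n$ and $\hat\theta^{-i}$ are interior outside a negligible event. There, a Taylor expansion around $\hat\theta_{n-1}$ gives

$$0=\nabla F_{n-1}(\hat\theta_n)+w_n\nabla\ell_n(\hat\theta_n)=H(\hat\theta_n-\hat\theta_{n-1})+w_n\gamma_n+O_*(n^{-1}),$$

which proves Eq. (2). In the same way, $\hat\theta^{-i}-\hat\theta_n=\frac1nw_i\hat J^{-1}g_i+O_*(n^{-2})$. Expanding $\ell_i(\hat\theta^{-i})$ around $\hat\theta_n$ proves the leave-one-out statement. Finally,

$$\widehat G-L(\hat\theta_n)=M(\hat\theta_n)+O_*(n^{-1}), \tag{8}$$

and this is $O_*(n^{-1/2})$ by Eq. (7). ∎

## B Proof of Proposition 2

### B.1 The first $n-1$ increments

Subtracting the telescoping sum for $L(\hat\theta_{n-1})$ from Eq. (3) gives $V-L(\hat\theta_{n-1})=\frac1n\sum_{i=1}^n\zeta_i$, where

$$\begin{aligned}\zeta_i&=\xi_i(\hat\theta_0)+\sum_{t=1}^{i-1}\frac n{n-t}\big(\xi_i(\hat\theta_t)-\xi_i(\hat\theta_{t-1})\big)\\&=\xi_i(\hat\theta_{i-1})+\sum_{t=1}^{i-1}\frac t{n-t}\big(\xi_i(\hat\theta_t)-\xi_i(\hat\theta_{t-1})\big).\end{aligned}$$

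All the estimators in $\zeta_i$ are $\mathcal F_{i-1}$-measurable. The $\zeta_i$ are therefore martingale differences, and $EV=EL(\hat\theta_{n-1})$.

By Proposition 1, $\xi_i(\hat\theta_t)-\xi_i(\hat\theta_{t-1})=O_*(1/t)$. The second expression for $\zeta_i$ then gives

$$\|\zeta_i\|_p\le C_p\Big(1+\log\frac n{n-i+1}\Big). \tag{9}$$

The squares of these bounds sum to $O(n)$, so $V-L(\hat\theta_{n-1})=O_*(n^{-1/2})$. Both $R$ and $L(\hat\theta_n)-L(\hat\theta_{n-1})$ are $O_*(1/n)$. This proves (b).

### B.2 The last increment

The variables $a,m,\hat a,\hat m,H$ are $\mathcal F_{n-1}$-measurable. Moreover, $E[u_n\gamma_n|\mathcal F_{n-1}]=a$ and $E[w_n\gamma_n|\mathcal F_{n-1}]=m$. From Eq. (2) and Eq. (4),

$$EL(\hat\theta_n)-EL(\hat\theta_{n-1})=-E\,a^\top H^{-1}m+O(n^{-2}),$$

$$E[R|\mathcal F_{n-1}]=-a^\top H^{-1}m+(\hat a-a)^\top H^{-1}(\hat m-m).$$

By Eq. (7), $\hat a-a=O_*(n^{-1/2})$. The Cauchy–Schwarz inequality gives

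$$|\operatorname{bias}(\widetilde G)|\le Cn^{-2}+Cn^{-3/2}\|\hat m-m\|_2. \tag{10}$$

We always have $\|\hat m-m\|_2\le C$, which settles the case $K\ge n$.

Let now $K<n$. The elements of the given space that vanish $p_0$-almost everywhere form a fixed finite-dimensional subspace. Almost surely, they all vanish at every $x_i$, so we may discard them. Let $e(x)$ be the vector of values of an $L^2(p_0)$-orthonormal basis of a complement. Then $E_{p_0}|e|^2\le K$, and $r_n=\eta^\top e$ with $|\eta|\le b$. Set

$$f_i(\theta)=u_i\nabla\ell_i(\theta)e(x_i)^\top-E_{p_0}\big[\nabla\ell(y,x,\theta)e(x)^\top\big].$$

With the Frobenius norm, we have

$$|\hat m-m|\le b\sup_\Theta\Big|\frac1{n-1}\sum_{i<n}f_i\Big|,$$

$$E|\partial^\alpha f_i(\theta)|^2\le Cb\,E_{p_0}\big[|e(x)|^2(1+|T(y)|)^2\big]\le C'K.$$

Lemma 1 gives $\|\hat m-m\|_2\le C\sqrt{K/n}$, and Eq. (5) follows from Eq. (10).

For a family $r(\cdot|\vartheta)$, we apply Lemma 1 to the centered versions of $u_ir(x_i|\vartheta)\nabla\ell_i(\theta)$, as functions of $(\theta,\vartheta)$. This gives $\|\hat m-m\|_2=O(n^{-1/2})$ and completes (a).

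### B.3 First-order equivalence

Let $\theta_\infty$ be the limit of $\hat\theta_t$. Since $\Theta$ is bounded, $\epsilon_t=\|\hat\theta_t-\theta_\infty\|_4\to0$. By Eq. (7) and Eq. (8),

$$\|\widehat G-L(\hat\theta_n)-M(\theta_\infty)\|_2=o(n^{-1/2}).$$

We also have $\widetilde G-L(\hat\theta_n)=\frac1n\sum_i\zeta_i+O_*(1/n)$. By orthogonality of martingale differences, it suffices to show that

$$\frac1n\sum_{i=1}^n\|\zeta_i-\xi_i(\theta_\infty)\|_2^2\to0. \tag{11}$$

Summation by parts gives

$$\zeta_i=\frac n{n-i+1}\xi_i(\hat\theta_{i-1})-\sum_{t=0}^{i-2}\frac n{(n-t)(n-t-1)}\xi_i(\hat\theta_t),$$

with coefficients that sum to one. Fix $\delta\in(0,1)$. For $i\le(1-\delta)n$,

$$\|\zeta_i-\xi_i(\theta_\infty)\|_2\le C\Big(\frac{\epsilon_{i-1}}\delta+\frac1{\delta^2n}\sum_{t<n}\epsilon_t\Big).$$

These indices contribute $o(1)$ to Eq. (11). By Eq. (9), the other indices contribute at most $C\int_0^{\delta+1/n}(1+\log(1/s))^2ds$. Letting $n\to\infty$ and then $\delta\to0$ proves (c). ∎

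## C Proof of Proposition 3

We use a hypercube of distributions, as in Assouad's method [20]. Given the past, the mean of any criterion is affine in the label distribution, whereas the target has a bilinear term. An adaptive last query prevents the resulting errors from cancelling across histories.

**Distributions** Let $K'=\min(K-1,n)$, and split $[1/2,1]$ into $K'$ equal cells. Let $\chi_j$ equal $1$ on the left half of cell $j$, $-1$ on its right half, and $0$ elsewhere. For $\tau\in\{\pm1\}$ and $\sigma\in\{\pm1\}^{K'}$, we take

$$E[y|x]=\tau\alpha1_{[0,1/2)}(x)+\delta\sum_j\sigma_j\chi_j(x),\qquad\alpha=\frac1{4\sqrt n},\quad\delta=\frac14\sqrt{\frac{K'}n}.$$

**Strategies** All weights equal one. The first $n-1$ points are drawn from $p_0$, and $h$ denotes these points with their labels. The last point is drawn from $1+\frac12\sum_js_j\chi_j$, where $s\in\{-1,0,1\}^{K'}$ is a function of $h$. These strategies satisfy (A2) with $b=2$, and their tilts lie in the span of $1,\chi_1,\dots,\chi_{K'}$.

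Suppose that $|\operatorname{bias}(G)|\le\varepsilon<\infty$ for all these distributions and strategies. Let $\beta_{\tau,\sigma}(h,s)$ be the mean of $G-L(\hat\theta_n)$ over the last observation, given $h$ and the choice $s$. Set

$$\Delta_{\tau,\sigma}(h,s)=\beta_{\tau,\sigma}(h,s)-\beta_{\tau,\sigma}(h,0).$$

For fixed $(\tau,\sigma)$, choosing $s$ to maximize $\beta_{\tau,\sigma}(h,s)$ is one of our strategies, and so is choosing $s$ to minimize it. Subtracting their biases gives

$$E_{\tau,\sigma}\max_s|\Delta_{\tau,\sigma}(h,s)|\le2\varepsilon. \tag{12}$$

**The bilinear term** Let $N=n+\lambda$ and $S=\sum_{i<n}y_i$. Then $\hat\theta_n=(S+y_n)/N$ and $L(\theta)=\theta^2/2-\tau\alpha\theta/2$. The conditional mean of $y_n$ is $\mu=\tau\alpha/2+\delta s^\top\sigma/(4K')$. The conditional mean of $L(\hat\theta_n)$ is therefore

$$\frac{S^2+1+2S\mu}{2N^2}-\frac{\tau\alpha(S+\mu)}{2N}.$$

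The conditional mean of $G$ is affine in $(\tau,\sigma)$, because the distribution of the last observation is. Hence, for an affine function $A_{h,s}$,

$$\Delta_{\tau,\sigma}(h,s)=A_{h,s}(\tau,\sigma)+\frac{\alpha\delta}{8K'N}\,\tau\,s^\top\sigma. \tag{13}$$

**Four posterior draws** Put the uniform prior on $(\tau,\sigma)$. The likelihood factorizes, so all the signs are independent given $h$. Let $(\tau,\sigma)$ and $(\tau',\sigma')$ be two independent draws from the posterior. Each of the four pairs $(\tau,\sigma)$, $(\tau,\sigma')$, $(\tau',\sigma)$, $(\tau',\sigma')$ has the same joint distribution with $h$ as the true parameter.

Take $s=(\sigma-\sigma')/2$, and sum Eq. (13) over these four pairs with signs $+,-,-,+$. The affine part cancels, and what remains is $\frac{\alpha\delta}{8K'N}(\tau-\tau')s^\top(\sigma-\sigma')$. By Eq. (12),

$$8\varepsilon\ge\frac{\alpha\delta}{2K'N}\sum_{j=1}^{K'}P(\tau\ne\tau',\ \sigma_j\ne\sigma_j'). \tag{14}$$

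Let $\bar\tau=E[\tau|h]$ and $\bar\sigma_j=E[\sigma_j|h]$. The $j$-th probability in Eq. (14) equals

$$\tfrac14E\big[(1-\bar\tau^2)(1-\bar\sigma_j^2)\big]\ge\tfrac14\big(1-E|\bar\tau|-E|\bar\sigma_j|\big).$$

Here $E|\bar\tau|$ is the total variation distance between the distributions of $h$ given $\tau=1$ and given $\tau=-1$, and similarly for $\bar\sigma_j$.

The Kullback–Leibler divergence between signs of means $z$ and $-z$ is $z\log\frac{1+z}{1-z}\le4z^2$ for $0\le z\le1/2$. Flipping $\tau$ or one $\sigma_j$, with the other signs fixed, thus gives a divergence between the distributions of $h$ of at most $2n\alpha^2=2n\delta^2/K'=1/8$. By Pinsker's inequality and convexity, $E|\bar\tau|$ and $E|\bar\sigma_j|$ are at most $1/4$.

Each probability in Eq. (14) is therefore at least $1/8$, and

$$\varepsilon\ge\frac{\alpha\delta}{128N}=\frac{\sqrt{K'}}{2048\,nN}.\qquad∎$$

## D Proof of Proposition 4

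Here $\theta_t=\theta_*$ and $\nabla L(\theta_*)=0$. Let $J=\nabla^2L(\theta_*)$ and $\Gamma=\nabla^3L(\theta_*)$. The variables

$$v_i=u_iJ^{-1}\nabla\ell_i(\theta_*),\qquad B_i=u_i\nabla^2\ell_i(\theta_*)-J,\qquad\Gamma_i=u_i\nabla^3\ell_i(\theta_*)-\Gamma$$

are martingale differences of size $O_*(1)$. Let $X_i=(v_i,B_i)$, and let $X=(v,B)=O_*(n^{-1/2})$ be their average. On such pairs, we define the symmetric trilinear form

$$\Phi(X,X',X'')=B[v',v'']+B'[v,v'']+B''[v,v']-\Gamma[v,v',v''],$$

and we set $U=n^{-2}\sum_{i=1}^n\Phi(X_i,X_i,X)$.

### D.1 Expansion of the empirical loss

Let $\Delta=\hat\theta_n-\theta_*=O_*(n^{-1/2})$. Outside a negligible event, $\nabla F_n(\hat\theta_n)=0$. Thus

$$0=Jv+\tfrac\lambda n\theta_*+(J+B)\Delta+\tfrac12\Gamma[\Delta,\Delta]+O_*(n^{-3/2}).$$

This gives first $\Delta=-v+O_*(1/n)$ and then, by substitution,

$$\Delta=-v+J^{-1}\big(Bv-\tfrac12\Gamma[v,v]-\tfrac\lambda n\theta_*\big)+O_*(n^{-3/2}).$$

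By Eq. (7) with $j=3$, we have $M(\hat\theta_n)=M(\theta_*)+J[v,\Delta]+\frac12B[\Delta,\Delta]+O_*(n^{-2})$. Hence

$$M(\hat\theta_n)=M(\theta_*)-\tfrac\lambda nv^\top\theta_*-J[v,v]+\tfrac12\Phi(X,X,X)+O_*(n^{-2}).$$

The first two terms have mean zero. In the expansion of $\Phi(X,X,X)$, a term with three distinct indices also has mean zero, by conditioning on the past of the largest index. Counting the remaining terms gives

$$E\Phi(X,X,X)=3EU-2n^{-3}\sum_iE\Phi(X_i,X_i,X_i).$$

Therefore

$$EM(\hat\theta_n)=-\frac1{n^2}\sum_iEJ[v_i,v_i]+\frac32EU+O(n^{-2}). \tag{15}$$

### D.2 Expansion of the penalty

Uniformly in $i$, and up to errors $O_*(1/n)$, Taylor expansions give

$$\begin{aligned}u_ig_i&=Jv_i-(J+B_i)v,&u_ih_i&=J+B_i-(\Gamma+\Gamma_i)[v],\\ \hat J&=J+B-\Gamma[v],&\hat J^{-1}&=J^{-1}-J^{-1}(B-\Gamma[v])J^{-1}.\end{aligned} \tag{16}$$

It follows that

$$u_i^2g_i^\top\hat J^{-1}g_i=J[v_i,v_i]-2J[v_i,v]-\Phi(X_i,X_i,X)+O_*(1/n).$$

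Since $\sum_iJ[v_i,v]=nJ[v,v]=O_*(1)$, the penalty in Eq. (1) equals $n^{-2}\sum_iJ[v_i,v_i]-U+O_*(n^{-2})$. Adding its mean to Eq. (15), we obtain

$$\operatorname{bias}(\widehat G)=\tfrac12EU+O(n^{-2}). \tag{17}$$

### D.3 Proof of (a)

Let $Y=(J^{-1}\nabla\ell(y,x,\theta_*),\nabla^2\ell(y,x,\theta_*))$ and $\bar u(x)=\frac1n\sum_iu_i(x)$. We have

$$E[X_i\otimes X_i|\mathcal F_{i-1}]=\int u_i(x)\,Y\otimes Y\,dp_0-(E_{p_0}Y)^{\otimes2}.$$

Hence, for a deterministic tensor $Q_n$,

$$\frac1n\sum_iX_i\otimes X_i=Q_n+\int(\bar u-E\bar u)\,Y\otimes Y\,dp_0+O_*(n^{-1/2}).$$

By the Cauchy–Schwarz inequality, the integral has $L^2$-norm at most $C\rho_n$. Now $nU$ is a fixed bilinear function of this average and of $X$. The tensor $Q_n$ does not contribute to its mean, because $EX=0$. Thus $n|EU|\le C(\rho_n+n^{-1/2})\|X\|_2$, and (a) follows from Eq. (17).

### D.4 Proof of (b)

Let $\hat X_i=(\hat v_i,\hat B_i)$ and $Z_i=(v_i,B_i,\Gamma_i)$. By Eq. (16),

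$$\hat X_i=X_i-X+\Lambda(Z_i,X)+O_*(1/n),$$

where $\Lambda$ is the fixed bilinear map

$$\Lambda(Z_i,X)=\big(-J^{-1}B_iv-J^{-1}(B-\Gamma[v])v_i,\ -\Gamma_i[v]\big).$$

We substitute this in $\sum_{i<n}\hat X_i\otimes\hat X_i\otimes\hat X_{i+1}$. The terms that contain a remainder, or that have degree at least two in $X$, sum to $O_*(1)$.

Among the terms of degree one in $X$, we set aside $-\sum_{i<n}X_i\otimes X_i\otimes X$. In all the others, the third factor is linear in $Z_{i+1}$. Their coordinates are thus linear combinations of products of a coordinate of $X$ with a sum $\sum_ic_iz_{i+1}$. Here $c_i=O_*(1)$ is $\mathcal F_i$-measurable, and $z_{i+1}$ is a coordinate of $Z_{i+1}$. Such a sum is a martingale of size $O_*(\sqrt n)$, so these terms are also $O_*(1)$. We obtain

$$\sum_{i<n}\hat X_i\otimes\hat X_i\otimes\hat X_{i+1}=\sum_{i<n}X_i\otimes X_i\otimes(X_{i+1}-X)+O_*(1).$$

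This tensor is $O_*(\sqrt n)$. Since $\hat\Gamma-\Gamma=O_*(n^{-1/2})$, replacing $\hat\Gamma$ by $\Gamma$ in Eq. (6) costs $O_*(n^{-2})$. Therefore

$$G^\sharp-\widehat G=\frac1{2n^2}\sum_{i<n}\Phi(X_i,X_i,X_{i+1})-\frac12U+O_*(n^{-2}).$$

Both main terms are $O_*(n^{-3/2})$. The first is a martingale with mean zero. The mean of the second cancels the leading term of Eq. (17). ∎

## E Proof of Proposition 5

In all three cases, $L(\theta)=\theta^2/2$, $\theta_*=0$, $J=1$ and $\Gamma=0$. Let $S_t=\sum_{i\le t}y_i$, $A_t=\sum_{i\le t}u_iy_i$ and $B=\frac1n\sum_i(u_i-1)$. Then $A_t$ is a martingale, and $M(\theta)=B\theta^2/2-\theta A_n/n$.

**Case (a)** In the notation of Appendix D, $v_i=-u_iy_i$ and $B_i=u_i-1$, so

$$nU=B\cdot\frac1n\sum_iu_i^2+2v\cdot\frac1n\sum_iB_iv_i.$$

The $B_iv_i$ are martingale differences, because $y_i$ is an independent fair sign. The second term is thus $O_*(1/n)$.

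Let $W=\sum_{i\le n/2}B_i$. Under the density $1+\chi/2$, the mean of $u_i^2$ is $4/3$. Hence $\operatorname{var}W=n/6$, and

$$\frac1n\sum_iu_i^2=\frac76+\frac161_{W>0}+O_*(n^{-1/2}).$$

Since $E[B|\mathcal F_{n/2}]=W/n$, we get $EU=E\max(W,0)/(6n^2)+O(n^{-2})$. The central limit theorem and uniform integrability give $E\max(W,0)\sim\sqrt{n/(12\pi)}$. The claim follows from Eq. (17).

**Case (b)** Here $\hat\theta_t=S_t/(t+\lambda)$ and $E[y_{t+1}|\mathcal F_t]=\hat\theta_t/4$, so $S_t$ is a variant of the elephant random walk [21]. Conditioning on $\mathcal F_t$ shows that $E[S_tA_t]$ and $E[S_t^2]$ both satisfy

$$c_{t+1}=\Big(1+\frac\kappa{t+\lambda}\Big)c_t+1,$$

with $\kappa=1/4$ and $\kappa=1/2$ respectively. Every solution has the form $(t+\lambda)/(1-\kappa)+O(t^\kappa)$. Thus $E[S_nA_n]\sim4n/3$ and $E\hat\theta_t^2=O(1/t)$.

Since $|u_i-1|\le|\hat\theta_{i-1}|$, we have $\|B\|_2=O(\sqrt{\log n}/n)$. As $|\hat\theta_n|\le1$, this gives $E|B|\hat\theta_n^2\le\|B\|_2\|\hat\theta_n\|_2=o(1/n)$. Hence $EM(\hat\theta_n)\sim-4/(3n)$.

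The penalty is $\frac1{n(n+\lambda)}\sum_iu_i(\hat\theta_n-y_i)^2$. Its mean is $(1+o(1))/n$, because the $u_i$ are bounded with mean one and $\hat\theta_n\to0$ in $L^2$. Adding the two means proves the claim.

**Case (c)** We have $\hat\theta_n=s/4+O_*(n^{-1/2})$. By Eq. (7) and Eq. (8), $\operatorname{bias}(\widehat G)=EM(s/4)+O(1/n)$.

Now $M(s/4)=B/32-sA_n/(4n)$ and $EB=0$. Conditioning on $\mathcal F_{n/2}$ gives $E[sA_n]=E|S_{n/2}|\sim\sqrt{n/\pi}$, which proves the claim. ∎
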